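# A DIRECT PROOF OF THE CONTINUITY OF THE VALUE OF A LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear program with a fixed constraint matrix, the optimal value is known to be jointly continuous in the right-hand side and the objective, relative to the data for which it is finite. This theorem is proved here directly from the definitions. The proof uses the Bolzano–Weierstrass theorem and two comparisons of feasible points. It requires no bases, rank reduction, duality theorem or error bound, and it yields the existence of optimal solutions instead of assuming it. The same comparisons give short proofs of the known continuity properties of the primal optimal solution set, again for a fixed matrix.

## 1. Introduction

When the data of a linear program are estimated, or are generated by an iterative method, one needs to know that convergent data produce convergent optimal values. The basic theorem on this question is the main result of Meyer [9, Theorem 1], who attributes it to Dragomirescu and Bergthaller [4]. Its usual proofs draw on a substantial part of the theory of linear programming. Our purpose is to give a short proof that draws on none of it.

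Let $A$ be a fixed real $m\times n$ matrix of any rank, and consider the problems

$$
\mathrm{LP}(b,c)\qquad
\begin{array}{l}
\underset{x}{\text{minimize}}\;\; cx\\
\text{subject to: } Ax=b,\; x\ge 0,
\end{array}
$$

where $b\in\mathbb R^m$ and $c$ is a row vector with $n$ components. We write

$$F(b)\equiv\{x\mid Ax=b,\ x\ge0\},\qquad \omega(b,c)\equiv\inf\{cx\mid x\in F(b)\}$$

for the feasible set and the optimal value, with $\inf\emptyset=+\infty$, and $\Omega_P(b,c)$ for the set of optimal solutions. Vector inequalities are componentwise, and $\|x\|\equiv\sum_i|x_i|$. Following [9], put

$$\mathcal B\equiv\{b\mid F(b)\ne\emptyset\},\qquad \mathcal C\equiv\{c\mid yA\le c \text{ for some row vector } y\}.$$

If $x\in F(b)$ and $yA\le c$, then $cx\ge yAx=yb$. Hence $\omega$ is finite on $\mathcal B\times\mathcal C$. The converse inclusion, which belongs to duality theory, will not be needed.

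Section 2 proves that $\omega$ is continuous relative to the set on which it is finite, and relates the argument to earlier ones. Sections 3 and 4 apply the method to $\Omega_P$, first under joint perturbations and then under right-hand-side perturbations. Section 5 compares the prerequisites of the different proofs. All the statements are known, and the contribution lies in the proofs.

## 2. Continuity of the optimal value under joint perturbations

The idea is to choose nearly optimal solutions that are as small as possible. Such points cannot escape to infinity, since they could then be shortened at no cost. Their limits must be optimal, since half of any improving step at the limit would already be available before the limit.

**Theorem 1:** Let $(b^k,c^k)\to(b^*,c^*)$, and suppose that $\omega(b^k,c^k)$ is finite for every $k$. Then $\mathrm{LP}(b^*,c^*)$ has an optimal solution, and $\omega(b^k,c^k)\to\omega(b^*,c^*)$. In particular, $\omega$ is continuous on $\mathcal B\times\mathcal C$ relative to $\mathcal B\times\mathcal C$.

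**Proof:** Write $\omega^k=\omega(b^k,c^k)$, and let $x^k$ be a point of least norm in the nonempty closed set

$$X^k\equiv\{x\in F(b^k)\mid c^kx\le\omega^k+1/k\}.$$

(a) *The sequence $\{x^k\}$ is bounded.* Otherwise, along a subsequence, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$, where $d\ge0$, $\|d\|=1$ and $Ad=\lim b^k/\|x^k\|=0$. Since $x^k+td\in F(b^k)$ for all $t\ge0$ and $\omega^k$ is finite, $c^kd\ge0$. Since $x_i^k\to\infty$ whenever $d_i>0$, eventually $x^k\ge d$. But then $x^k-d$ lies in $X^k$ and has norm $\|x^k\|-1$, a contradiction.

(b) *If $x^k\to\bar x$ along a subsequence, then $\bar x$ is optimal for $\mathrm{LP}(b^*,c^*)$.* Clearly $\bar x\in F(b^*)$. Eventually $x^k\ge\frac12\bar x$, by convergence where $\bar x_i>0$ and by nonnegativity where $\bar x_i=0$. So, for any $x\in F(b^*)$, the point

$$x^k+\tfrac12(x-\bar x)$$

eventually lies in $F(b^k)$. Its cost is then at least $\omega^k\ge c^kx^k-1/k$, so $c^k(x-\bar x)\ge-2/k$. In the limit, $c^*x\ge c^*\bar x$.

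By (a), every subsequence has a further subsequence along which $x^k$ converges to some $\bar x$. Along it, $|\omega^k-c^kx^k|\le1/k$ and (b) give $\omega^k\to c^*\bar x=\omega(b^*,c^*)$. Hence the whole sequence $\{\omega^k\}$ converges to $\omega(b^*,c^*)$. ▲

Theorem 1 also covers linear programs with inequality constraints or free variables and a fixed matrix, since adding slacks and splitting variables leave the value unchanged. Moreover, two facts that are normally established beforehand are special cases.

**Corollary 1:** If $\omega(b,c)$ is finite, then $\mathrm{LP}(b,c)$ has an optimal solution. The cone $\mathcal B$ is closed.

**Proof:** Apply Theorem 1 to a constant sequence for the first assertion, and with $c^k=0$ for the second. ▲

Meyer's proof deletes dependent rows, treats the zero matrix separately, and passes to a subsequence of problems with a common basis that is both primal and dual feasible. That argument is brief, but it starts from the theorem that every solvable problem has such a basis. This theorem contains strong duality, and it needs care under degeneracy, because a basis representing an optimal vertex need not be dual feasible. The proof above is of comparable length with nothing of this kind behind it.

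A second route, that of Wets [11], deduces continuity of the value from continuity of the primal and dual feasible sets. For a fixed matrix, the latter follows from Hoffman's error bound [6]. A third route applies Robinson's theory of polyhedral multifunctions [10] to the primal–dual optimality conditions. Such methods can also give Lipschitz estimates (see [5] for moduli), which Theorem 1 does not provide. We have not examined the original proof in [4].

Each device in the proof has precedents. Step (a) is the familiar argument that retracts least-norm points along an asymptotic direction, developed systematically for existence theorems by Bertsekas and Tseng [1]. Kager [7] gives a closely related proof that $\mathcal B$ is closed, using minimal supports instead of least norms. Step (b) uses the standard fact that a feasible direction at a point of a polyhedron remains feasible at nearby points. The final subsequence argument is also standard. It appears, for example, in Lahiri [8, Proposition 8], where a bounded choice of solutions and closedness of the solution mapping are hypotheses. The point here is that (a) and (b), applied to nearly optimal solutions, supply everything that argument needs. We have not found this proof of Theorem 1 in the literature.

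**Example 1:** A full step would not do in (b). Minimize $x_2$ subject to $x_1+x_2=1-1/k$, $x\ge0$. One may take $x^k=(1-1/k,\,0)$, so that $\bar x=(1,0)$. For $x=(0,1)$, the point $x^k+(x-\bar x)=(-1/k,\,1)$ is never feasible, whereas $x^k+\frac12(x-\bar x)=(\frac12-1/k,\,\frac12)$ is feasible for all $k\ge2$. ▲

## 3. The optimal solution set under joint perturbations

We use the terminology of [9]. The mapping $\Omega_P$ is *upper semi-continuous* (u.s.c.) at $(b^*,c^*)$ relative to a set $S$ if, whenever $(b^k,c^k)\to(b^*,c^*)$ in $S$, every limit of points $x^k\in\Omega_P(b^k,c^k)$ belongs to $\Omega_P(b^*,c^*)$. It is *lower semi-continuous* (l.s.c.) if, for each such sequence of data, every point of $\Omega_P(b^*,c^*)$ is a limit of such points. It is *continuous* if it has both properties.

By Corollary 1, $\Omega_P$ has nonempty closed values on $\mathcal B\times\mathcal C$. Step (a) therefore applies verbatim with $1/k$ replaced by $0$, and gives the following fact.

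$(*)$ *If $\{(b^k,c^k)\}\subset\mathcal B\times\mathcal C$ converges and $x^k$ has least norm in $\Omega_P(b^k,c^k)$, then $\{x^k\}$ is bounded.*

The next result comprises Theorems 2 and 6 of [9].

**Theorem 2:** Let $(b^*,c^*)\in\mathcal B\times\mathcal C$. Then $\Omega_P$ is u.s.c. at $(b^*,c^*)$ relative to $\mathcal B\times\mathcal C$, and the following are equivalent:

(1) $\Omega_P(b^*,c^*)$ is a singleton;

(2) $\Omega_P$ is continuous at $(b^*,c^*)$ relative to $\mathcal B\times\mathcal C$;

(3) $\Omega_P$ is l.s.c. at $(b^*,c^*)$ relative to $\{b^*\}\times\mathcal C$.

**Proof:** Let $(b^k,c^k)\to(b^*,c^*)$ in $\mathcal B\times\mathcal C$. If $x^k\in\Omega_P(b^k,c^k)$ and $x^k\to\bar x$, then $\bar x\in F(b^*)$, and $c^*\bar x=\lim\omega(b^k,c^k)=\omega(b^*,c^*)$ by Theorem 1. This proves u.s.c.

(1) ⇒ (2). The least-norm optimal solutions are bounded by $(*)$. By u.s.c., their only possible cluster point is the unique element of $\Omega_P(b^*,c^*)$, so they converge to it.

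(2) ⇒ (3). This is immediate.

(3) ⇒ (1). Take $x,x'$ in the nonempty set $\Omega_P(b^*,c^*)$ and fix an index $i$. Let $c^k$ be obtained by adding $1/k$ to the $i$th component of $c^*$. Since $c^k\ge c^*$, we have $c^k\in\mathcal C$, so (3) provides $x^k\in\Omega_P(b^*,c^k)$ with $x^k\to x$. Optimality of $x^k$ and then of $x'$ gives

$$c^*x^k+x_i^k/k\;\le\;c^*x'+x_i'/k\;\le\;c^*x^k+x_i'/k .$$

Thus $x_i^k\le x_i'$, and so $x_i\le x_i'$. Since $i$ is arbitrary and the roles of $x$ and $x'$ may be exchanged, $x=x'$. ▲

The last implication adapts Meyer's perturbation of the nonbasic costs. Raising one cost at a time removes the need for a basis.

## 4. The optimal solution set under right-hand-side perturbations

With the objective held fixed, uniqueness is unnecessary. This is Theorem 4 of [9], where it is related to the work of Dantzig, Folkman and Shapiro [3] and Böhm [2]. To prove it, we let the fraction $\frac12$ in step (b) increase toward $1$.

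**Theorem 3:** If $(b^*,c^*)\in\mathcal B\times\mathcal C$, then $\Omega_P$ is continuous at $(b^*,c^*)$ relative to $\mathcal B\times\{c^*\}$.

**Proof:** By Theorem 2, only l.s.c. remains. Let $b^k\to b^*$ in $\mathcal B$, let $x^*\in\Omega_P(b^*,c^*)$, and let $\delta^k$ be the distance from $x^*$ to $\Omega_P(b^k,c^*)$. We must show that $\delta^k\to0$.

By $(*)$ and u.s.c., every subsequence has a further subsequence along which points $x^k\in\Omega_P(b^k,c^*)$ converge to some $\bar x\in\Omega_P(b^*,c^*)$. Fix $\theta\in(0,1)$. Eventually $x^k\ge\theta\bar x$, and then $x^k+\theta(x^*-\bar x)\in F(b^k)$. This point is optimal, because $c^*x^*=c^*\bar x$. Hence, along the further subsequence,

$$\limsup\delta^k\le(1-\theta)\|x^*-\bar x\|.$$

Letting $\theta\to1$ shows that $\delta^k\to0$ along that subsequence, and therefore along the whole sequence. ▲

## 5. Summary

Table 1 lists what each approach to Theorem 1 requires beyond elementary analysis.

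| Approach | Prior results required |
|---|---|
| Common optimal basis [9] | Reduction to full row rank; existence of a basis that is both primal and dual feasible |
| Primal and dual feasible sets [11] | Strong duality; continuity of both feasible sets, for example from [6] |
| Polyhedral multifunctions [10] | Primal–dual optimality conditions; Hoffman's bound |
| Section 2 | None |

Table 1. Prerequisites for the continuity of the optimal value

Dual solution sets and perturbations of the matrix, which are also studied in [9], have not been treated here. The matrix must be held fixed in the proof because the vectors $d$ and $x-\bar x$ have to lie in the null space of every problem in the sequence. Without further hypotheses, Theorem 1 is false for varying matrices [9, Example 2].
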